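\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rlin}{R^{s\star}_{\mathrm{lin}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Secretive Coded Caching with More Colluders than Files: Order-Optimal Rates under Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching with collusion, a server with $N$ files serves $K$ users whose caches hold $M$ files each, and no coalition of at most $\ell$ users may learn anything about the files it did not request. When coalitions are larger than the library, the known upper and lower bounds on the rate differ by an unbounded factor. For schemes with linear placement and arbitrary delivery, we determine the optimal rate within a universal constant factor for all $N$, $K$, $\ell$ and $M$. For the same class, with $N=o(\ell)$ and $M\geq2$, we also find the exact first-order behaviour outside two transition ranges. As the memory grows, the optimal rate is first $\ell$, then $K\ln(\min\{N,1+N\ell/K\})/\ln M$, and finally $N$. When $M=O(N)$ or $\ell=O(N)$, the constant-factor result holds for all schemes, including those with nonlinear placement.
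\end{abstract}

\section{Introduction}
\label{sec1}
Coded caching \cite{MN} uses storage at the users to reduce the traffic on a shared link. A server holds $N$ files, and each of $K$ users has a cache of size $M$ files. The caches are filled in a \emph{placement phase}, before the demands are known. In the \emph{delivery phase}, each user requests a file and the server answers all requests with one broadcast. The length of the broadcast, measured in files, is the \emph{rate}.

In \emph{secretive} coded caching, introduced by Ravindrakumar et al.\ \cite{PrivateCc}, a user must learn nothing about the files it did not request. Their scheme caches secret shares and keys, and is within a factor of $16$ of optimal when $N\geq K$. Meel and Rajan \cite{MeelRajan} obtained such a scheme from every placement delivery array (PDA), which lowers the subpacketization. Fang, Liu and Kang determined the end points of the memory-rate tradeoff \cite{FLKend} and the whole tradeoff for three users \cite{FLKthree}. With demand privacy as an additional requirement, they showed that the optimal rate has order $\min\{K,1+\frac{N-1}{M-1}\}$ \cite{FLKprivacy}. These results concern users who act alone. Ma and Shao \cite{MaShao}, whose file encoding is also used in \cite{MeelRajan}, allowed up to $\ell$ users to pool their caches. We first recall their bounds.

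\subsection{The Ma--Shao Scheme}
For a parameter $t$, the scheme in \cite{MaShao} achieves
\begin{align}
\label{eq:MS}
M=\frac{N\binom{K-1}{t-1}+\binom{K-1}{t}}{\binom{K-\ell}{t}},\qquad
R=\frac{\binom{K}{t+1}}{\binom{K-\ell}{t}}.
\end{align}
It is shown there to be within a factor of $12$ of a cut-set bound when $K\leq3N$ and $t$ is large enough.

\emph{Small library problem:} Counting the $(t+1)$-sets that meet a fixed $\ell$-set exactly once shows that the rate in \eqref{eq:MS} is at least $\ell$. The lower bound in \cite{MaShao} is at most $N/2$. Hence these bounds do not tell us whether a server with a few files and many untrusted users must pay for every colluder, or how much memory would avoid this cost.

This question is related to unconditionally secure broadcast encryption \cite{FiatNaor}, where a single message is sent to a chosen set of users. Tradeoffs between key storage and transmission for that problem were constructed in \cite{BMS,Stinson,KRS}, and Luby and Staddon \cite{LubyStaddon} proved lower bounds for combinatorial protocols in which users hold subsets of a key pool. A caching converse has two further tasks. It must allow coded caches that depend on the files. It must also account for transmissions that serve several files at once, which can be much cheaper than $N$ separate encryptions.

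\subsection{Contributions}
Throughout, we write
\begin{align}
\label{eq:Lambda}
\Lambda=K\ln\Big(\min\Big\{N,\;1+\frac{N\ell}{K}\Big\}\Big).
\end{align}
\begin{itemize}
\item For linear placement and arbitrary delivery, we determine the optimal rate within a universal constant factor for all parameters. This class contains the schemes of \cite{PrivateCc,MeelRajan,MaShao}, at any subpacketization.
\item For the same class, with $N=o(\ell)$ and $M\geq2$, we show that the optimal rate is asymptotic to $\ell$, $\Lambda/\ln M$ and $N$ in three successive memory ranges. The main step is a converse that gives the exact constant $\Lambda$.
\item We show that no scheme, linear or not, improves on our rate by more than a constant factor when $M=O(N)$ or $\ell=O(N)$.
\end{itemize}
We do not settle the case of nonlinear placement when both $M$ and $\ell$ are much larger than $N$, and we do not optimize subpacketization.

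Section \ref{sec2} collects preliminaries and Section \ref{sec3} gives the model. The results are stated in Section \ref{sec4}. Section \ref{sec5} describes the schemes and Section \ref{sec6} proves the lower bounds. Section \ref{sec7} compares the results with \cite{MaShao}, and Section \ref{sec8} concludes.

\section{Background and Preliminaries}
\label{sec2}
We write $[n]=\{1,\ldots,n\}$. All entropies are measured in units of one file.

\subsection{Linear Random Variables}
Let $\omega$ be a uniform vector over a finite field. We identify a space $U$ of linear forms with the random variable that lists their values at $\omega$. Then $U+V$ represents the pair $(U,V)$, and $H(U)$ is proportional to $\dim U$. Therefore
\begin{align}
\label{eq:mod}
H(U+V)+H(U\cap V)=H(U)+H(V).
\end{align}
We also use the modular law: $U+(V\cap Y)=V\cap(U+Y)$ whenever $U\subseteq V$. The next lemma is the usual common information argument for linear variables \cite{HRSV}.

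\begin{lem}
\label{lem:sub}
For subspaces $U,V$ and any random variable $X$ on a finite alphabet,
\begin{align*}
H(X|U+V)+H(X|U\cap V)\leq H(X|U)+H(X|V).
\end{align*}
\end{lem}
\begin{IEEEproof}
Since $U\cap V$ is a function of $U$ and also of $V$, submodularity of entropy gives $H(X,U+V)+H(X,U\cap V)\leq H(X,U)+H(X,V)$. Subtract \eqref{eq:mod}.
\end{IEEEproof}

\subsection{Cauchy Matrix}
Over a field with at least $p+n$ elements there is a $p\times n$ Cauchy matrix, and all its square submatrices are invertible. For $p\leq n$, this has two consequences. The matrix generates an MDS code, whose $p$ message symbols can be recovered from any $p$ code symbols. Also, its product with a uniform vector of length $n$ remains uniform given any $n-p$ coordinates of that vector.

\section{System Model}
\label{sec3}
Let $N,K\geq2$, $1\leq\ell\leq K-1$ and $M\geq1$. The library $W=(W^1,\ldots,W^N)$ consists of independent files, each uniform on $\mathbb{F}_q^B$. The scheme may choose $q$ and $B$. Using $W$ and private randomness, the server places $Z_k$, of at most $MB$ symbols, in the cache of user $k$. Given a public demand vector $\mathbf d\in[N]^K$, it broadcasts $X_{\mathbf d}$, of at most $RB$ symbols. We require
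\begin{align}
H(W^{d_k}|Z_k,X_{\mathbf d})&=0,\label{eq:corr}\\
I(W;Z_{\cC})&=0,\label{eq:sec1}\\
I(W^{[N]\setminus d_{\cC}};Z_{\cC},X_{\mathbf d})&=0,\label{eq:sec2}
\end{align}
for all $k$, all $\mathbf d$, and all coalitions $\cC\subseteq[K]$ with $1\leq|\cC|\leq\ell$. Here $Z_{\cC}=(Z_k)_{k\in\cC}$ and $d_{\cC}=\{d_k:k\in\cC\}$. These conditions are written in \cite{MaShao} for $|\cC|=\ell$. We include the smaller coalitions explicitly, because with few files a coalition of size $\ell$ may request the whole library.

\begin{defn}[Linear placement]
A scheme has linear placement if every $Z_k$ is a linear function of a uniform vector $\omega$ consisting of the file symbols and independent key symbols. The broadcast may be any function of $\omega$ and fresh randomness, and the decoders are unrestricted.
\end{defn}

Let $R^{s\star}(M)$ be the infimum of the rates of all schemes, and let $\Rlin(M)$ be the infimum over schemes with linear placement. We read $N/(M-1)$ as $\infty$ when $M=1$.

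\section{Main Results}
\label{sec4}
With $\Lambda$ as in \eqref{eq:Lambda}, define
\begin{align*}
\Phi=\min\Big\{K,\frac{N}{M-1}\Big\}+\min\Big\{\ell,\;N+\frac{\Lambda}{1+\ln M}\Big\}.
\end{align*}

\begin{thm}
\label{thm:order}
For all $N,K,\ell$ and $M$,
\begin{align}
\label{eq:order}
\Phi/74\;\leq\;\Rlin(M)\;\leq\;28\,\Phi.
\end{align}
Without any restriction on the placement,
\begin{align}
\label{eq:orderall}
R^{s\star}(M)\geq\frac{\Phi}{51+\min\{12M,\ell\}/N}.
\end{align}
\end{thm}

Below, $a\ll b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$.

\begin{thm}
\label{thm:sharp}
Along any sequence of systems with $N\ll\ell$ and $M\geq2$,
\begin{align*}
\Rlin(M)\sim
\begin{cases}
\ell, & \text{if }\ln M\ll\Lambda/\ell,\\
\Lambda/\ln M, & \text{if }\Lambda/\ell\ll\ln M\ll\Lambda/N,\\
N, & \text{if }\Lambda/N\ll\ln M.
\end{cases}
\end{align*}
\end{thm}

Both theorems follow from the next three bounds, which are proved in Sections \ref{sec5} and \ref{sec6}.

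\begin{thm}
\label{thm:ach}
Linear schemes achieve
\begin{enumerate}[(a)]
\item $R\leq N+\Lambda/m$, for any integer $m\geq1$ such that $M\geq2^{12}Nm^2e^m$;
\item $R\leq\min\{K,\ \ell+N/(M-1)\}$, for any $M\geq1$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:conv}
Suppose a scheme with linear placement has rate $R$. Let $L$ be an integer with $R\leq L\leq\ell-2$, and put $\ell'=\ell-L-1$. Then
\begin{align}
\label{eq:conv}
R\ln\frac{eLM}{R}\geq\Big(1-\frac RL-\frac1{\sqrt{\ell'}}\Big)\frac{\ell'}{\ell}\,\Lambda.
\end{align}
\end{thm}

\begin{thm}
\label{thm:gen}
Every scheme satisfies
\begin{enumerate}[(a)]
\item $R\geq\min\{N,\ell\}$, and in particular $R\geq1$;
\item $R\geq\ell/(3+12M/N)$;
\item $R\geq\frac1{48}\min\{K,N/(M-1)\}$.
\end{enumerate}
\end{thm}

For $w>0$, the function $x\ln(1+w/x)$ is increasing and concave in $x$. Thus $\Lambda$ increases with $K$, and $K\geq\ell$ gives
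\begin{align}
\label{eq:Llow}
\Lambda\geq\ell\ln N.
\end{align}

\begin{IEEEproof}[Proof of Theorem \ref{thm:order}]
Put $\Gamma=\Lambda/(1+\ln M)$. Suppose first that $M\geq(2^{12}N)^2$. Since $m^2\leq e^m$, the integer $m=\lfloor\frac14\ln M\rfloor$ is admissible in Theorem \ref{thm:ach}(a), and $m\geq(1+\ln M)/6$. The better of the two schemes then has rate at most $6\Phi$. If $M<(2^{12}N)^2$, then $1+\ln M\leq28\ln N$, so $\ell\leq28\Gamma$ by \eqref{eq:Llow}. Theorem \ref{thm:ach}(b) now gives rate at most $28\Phi$.

For the lower bound, we claim that linear placement forces $\min\{\ell,\Gamma\}\leq25R$. Assume $\ell>25R$ and take $L=\lceil4R\rceil\leq5R$. Then $\ell'\geq0.76\,\ell\geq19$, and \eqref{eq:conv} gives $R\ln(5eM)\geq0.39\Lambda$. Hence $R\geq\Gamma/7$, which proves the claim. With Theorem \ref{thm:gen}(a) and (c), we obtain
\begin{align*}
\Phi\leq48R+\min\{\ell,N\}+\min\{\ell,\Gamma\}\leq74R.
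\end{align*}
For an arbitrary scheme, $\Phi\leq48R+\ell$. Theorem \ref{thm:gen} gives both $\ell\leq(1+\ell/N)R$ and $\ell\leq(3+12M/N)R$, and \eqref{eq:orderall} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Note that $\ell\to\infty$. Take schemes with linear placement and rates $R\sim\Rlin(M)$, and fix $\epsilon\in(0,\frac12)$.

In the first range, Theorem \ref{thm:ach}(b) gives $\Rlin\leq\ell+N\sim\ell$. Suppose $R\leq(1-2\epsilon)\ell$ along a subsequence, and take $L=\lfloor(1-\epsilon)\ell\rfloor$. The right side of \eqref{eq:conv} is at least $(\epsilon^2-o(1))\Lambda$. Since $R\ln(eL/R)\leq L$ and $M\geq2$, the left side is at most $\ell(1+\ln M)=o(\Lambda)$. This is a contradiction.

In the other two ranges, \eqref{eq:Llow} gives $\ln N\ll\ln M$. So Theorem \ref{thm:ach}(a) applies with $m\sim\ln M$, and
\begin{align*}
\Rlin(M)\leq N+(1+o(1))\Lambda/\ln M.
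\end{align*}
In the third range this matches Theorem \ref{thm:gen}(a). In the second it is the required upper bound, and shows that $R\ll\ell$. Taking $L=\lceil R/\epsilon\rceil$ in \eqref{eq:conv} gives $R\ln(2eM/\epsilon)\geq(1-\epsilon-o(1))\Lambda$. As $M\to\infty$ and $\epsilon$ is arbitrary, the result follows.
\end{IEEEproof}

\section{Proposed Schemes}
\label{sec5}
Sections \ref{sec5A}--\ref{sec5D} prove Theorem \ref{thm:ach}(a). That scheme caches only keys. Its ingredients come from broadcast encryption: keys held by subsets of users \cite{FiatNaor,DFFT}, compression of partly exposed keys \cite{Stinson}, and coding a message across the keys of many subsets \cite{BMS,KRS}. The task here is to choose one placement that attains the constant $\Lambda$ for all demands. Section \ref{sec5E} proves Theorem \ref{thm:ach}(b).

\subsection{Coded Caching Procedure}
\label{sec5A}
Let $n=8(m+1)$ and $A=\lceil15ne^m\rceil$. For $j\in[n]$, fix a rational $b_j$ with
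\begin{align}
\label{eq:grid}
e^{-(j+1)/\ell}\leq1-b_j\leq e^{-j/\ell}.
\end{align}
The finitely many lengths used below are rational multiples of $B$. We choose $B$ to make them integers, and then choose $q$ large enough for all the Cauchy matrices.

\subsubsection{Placement Phase}
For each pair $(a,j)\in[N]\times[n]$, the server generates an independent family of keys. With $b=b_j$, the family has a uniform key of
\begin{align*}
AB\,b^{|\cT|-1}(1-b)^{K-|\cT|}
\end{align*}
symbols for each nonempty $\cT\subseteq[K]$. This key is stored by the users in $\cT$. Each user stores $AB$ symbols of each family, so the memory used is $NnA\leq16Nn^2e^m\leq2^{12}Nm^2e^m$.

\subsubsection{Delivery Phase}
Each requested file $W^a$ is sent in a separate block. Let $\cS$ be the set of users requesting it, and put
\begin{align*}
s=|\cS|,\qquad w_0&=\min\{\ell,K-s\},\\
w&=\min\{\ell,\max\{K-s,K/8\}\}.
\end{align*}
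Thus $w\geq w_0$ and $\ell/8\leq w\leq\ell$. Let $t$ be the largest integer in $[s]$ such that
\begin{align}
\label{eq:t}
\prod_{i=1}^{t-1}\Big(1+\frac{w}{s-i}\Big)\leq e^m.
\end{align}

\begin{lem}
\label{lem:grid}
For some $j\in[n]$, the number $b=b_j$ satisfies
\begin{align*}
\kappa:=A(1-b)^{w_0}\Pr\{\mathrm{Bin}(s-1,b)\geq t-1\}\geq1.
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $\Theta$ be the $(t-1)$th smallest of $s-1$ independent uniform variables on $[0,1]$, with $\Theta=0$ if $t=1$. The probability in the lemma equals $\Pr\{\Theta\leq b\}$. The variable $-\ln(1-\Theta)$ is distributed as a sum of independent exponential variables with rates $s-1,\ldots,s-t+1$. Put $\xi=-\ell\ln(1-\Theta)$ and $\nu=w/\ell\in[\frac18,1]$. By \eqref{eq:t},
\begin{align*}
\E\,e^{-\nu\xi}=\prod_{i=1}^{t-1}\frac{s-i}{s-i+w}\geq e^{-m}.
\end{align*}
The event $\xi>n$ contributes at most $e^{-n/8}\leq e^{-m}/2$. Splitting $[0,n]$ into unit intervals, we find $j\in[n]$ with
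\begin{align*}
e^{-\nu(j-1)}\Pr\{\xi\leq j\}\geq e^{-m}/(2n).
\end{align*}
By \eqref{eq:grid}, $\xi\leq j$ implies $\Theta\leq b_j$, and $(1-b_j)^{w_0}\geq e^{-\nu(j+1)}\geq e^{-2}e^{-\nu(j-1)}$. Hence $\kappa\geq Ae^{-m}/(2e^2n)\geq1$.
\end{IEEEproof}

The server uses family $(a,j)$ for this $j$. For each $\sigma\subseteq\cS$ with $|\sigma|\geq t$, it concatenates the keys with $\cT\cap\cS=\sigma$. The resulting vector has length
\begin{align*}
n_\sigma=AB\,b^{|\sigma|-1}(1-b)^{s-|\sigma|}.
\end{align*}
Multiplying it by a Cauchy matrix gives a \emph{pad} $P_\sigma$ of length
\begin{align*}
p_\sigma=n_\sigma(1-b)^{w_0}/\kappa.
\end{align*}
By the definition of $\kappa$,
\begin{align}
\label{eq:cover}
\sum_{\sigma\ni k}p_\sigma=B\qquad\text{for every }k\in\cS.
\end{align}
The server encodes $W^a$ with an MDS code of length $\sum_\sigma p_\sigma$, adds the concatenated pads, and broadcasts the result.

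\begin{exmp}
To see why keys are compressed, take $K=5$, $\cS=\{1,2\}$, and one key symbol for every triple of users. The keys of $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,5\}$ are each known to a user outside $\cS$. Any two outside users miss one of them, so their sum is a secure pad for $\ell=2$. For $\ell=1$, a $2\times3$ Cauchy matrix gives two pad symbols.
\end{exmp}

\subsection{Rate Calculation}
Summing \eqref{eq:cover} over $k$ gives $t\sum_\sigma p_\sigma\leq sB$, so the block has rate at most $s/t$. Put $f(s)=s\ln(1+w/s)$. If $t<s$, the maximality of $t$ gives
\begin{align*}
m<t\ln\Big(1+\frac{w}{s-t}\Big)\leq\frac{t}{s-t}f(s).
\end{align*}
Hence $s/t\leq1+f(s)/m$, which also holds when $t=s$.

Let $s_a$ users request file $a$, and set $f(0)=0$. It remains to show that $\sum_af(s_a)\leq\Lambda$. Since $w\leq\ell$, concavity bounds this sum by $K\ln(1+N\ell/K)$. If all $s_a\leq7K/8$, it is also at most $\sum_as_a\ln(K/s_a)\leq K\ln N$. Otherwise one file has $s_a>7K/8$ and contributes at most $w\leq K/8$. The other files have fewer than $K/8$ requests in total and, by concavity, contribute at most $\frac K8\ln(8N)$. The sum is then at most $\frac K8\ln(8eN)\leq K\ln N$. Therefore $R\leq N+\Lambda/m$.

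\subsection{Proof of Correctness}
A user $k\in\sigma$ stores every key used to form $P_\sigma$. By \eqref{eq:cover}, each user in $\cS$ can remove the pads from $B$ code symbols. These determine $W^a$.

\subsection{Proof of Secrecy}
\label{sec5D}
The caches are independent of the library, so \eqref{eq:sec1} holds. Let $\cC$ be a coalition and let $a\notin d_{\cC}$ be a requested file. Then $\cC$ is disjoint from $\cS$, and $|\cC|\leq w_0$. Of the $n_\sigma$ key symbols used for $P_\sigma$, exactly $n_\sigma(1-b)^{|\cC|}\geq p_\sigma$ are stored by no member of $\cC$. So $P_\sigma$ is uniform given $Z_{\cC}$.

Different pads use disjoint sets of keys. Hence the blocks for the files outside $d_{\cC}$ are jointly uniform given $W$, $Z_{\cC}$ and the remaining blocks. The remaining blocks depend only on keys and on the files in $d_{\cC}$. This proves \eqref{eq:sec2}.

\subsection{A Scheme for Smaller Caches}
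\label{sec5E}
One private one-time pad per user gives $M=1$ and $R=K$. For the other bound in Theorem \ref{thm:ach}(b), we combine the multicast rule of \cite{MN} with Shamir's polynomial masks \cite{Shamir}.

Work over a field of characteristic two with distinct elements $\alpha_1,\ldots,\alpha_K$. For an array $F$ indexed by the subsets of $[K]$ of a given size, define $\rho_jF$ on subsets one larger and $\partial_kF$ on subsets one smaller by
\begin{align*}
(\rho_jF)_{\cT}&=F_{\cT\setminus\{j\}}\ \text{ if }j\in\cT,\\
(\partial_kF)_{\cT}&=F_{\cT\cup\{k\}}\ \text{ if }k\notin\cT,
\end{align*}
with all other entries zero. For $j\neq k$ the two maps commute. For $j=k$, their two compositions keep the entries with $k\in\cT$ and with $k\notin\cT$, respectively. Thus
\begin{align}
\label{eq:comm}
\partial_k\rho_j+\rho_j\partial_k=\mathbf 1\{j=k\}\,\mathrm{Id}.
\end{align}

Fix $t\in\{0,\ldots,K\}$ and index the symbols of each file by the $t$-subsets. For each file $a$, draw independent uniform arrays $V^a_0,\ldots,V^a_{\ell-1}$ indexed by the $(t-1)$-subsets. User $k$ stores the shares
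\begin{align*}
S^a_k=\partial_kW^a+\sum_{i=0}^{\ell-1}\alpha_k^iV^a_i,\qquad a\in[N].
\end{align*}
For a demand $\mathbf d$, let $\tilde X=(\tilde X_*,\tilde X_0,\ldots,\tilde X_{\ell-1})$, where
\begin{align*}
\tilde X_*=\sum_{j=1}^K\rho_jW^{d_j},\qquad\tilde X_i=\sum_{j=1}^K\rho_jV_i^{d_j}.
\end{align*}
Define the linear map $D_k\tilde X=\partial_k\tilde X_*+\sum_i\alpha_k^i\tilde X_i$. During placement the server also draws a uniform key $T$ of the same shape as $\tilde X$ and gives $D_kT$ to user $k$. It broadcasts $X_{\mathbf d}=\tilde X+T$.

User $k$ can compute $D_k\tilde X$, and by \eqref{eq:comm},
\begin{align}
\label{eq:dec}
D_k\tilde X=W^{d_k}+\sum_{j=1}^K\rho_jS_k^{d_j}.
\end{align}
So it recovers its file. The shares $S_{\cC}$ of a coalition are uniform and independent of $W$, because the Vandermonde matrix $(\alpha_k^i)_{k\in\cC,\,0\leq i<\ell}$ has full row rank. Since $T$ is uniform and independent of the files and masks, \eqref{eq:sec1} holds and $(S_{\cC},X_{\mathbf d})$ is independent of $W$. By \eqref{eq:dec}, the keys $D_kT$, $k\in\cC$, are functions of this pair and the files in $d_{\cC}$. Hence \eqref{eq:sec2} holds.

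The memory used is $1+\frac{Nt}{K-t+1}$, and the rate is $\ell+\frac{K-t}{t+1}$. Take the largest $t$ that fits in memory $M$. Either $t=K$ or $\frac{N(t+1)}{K-t}>M-1$. In both cases $R\leq\ell+N/(M-1)$.

\section{Converse}
\label{sec6}
We begin with a consequence of secrecy that holds for every scheme.

\begin{lem}
\label{lem:one}
Let $\mathbf d$ be nonconstant. Let $\cC$ be a possibly empty set of at most $\ell-1$ users with $d_k\notin d_{\cC}$, and let $J$ be a function of $Z_{\cC}$. Then $I(X_{\mathbf d};Z_k|W,J)\geq1$.
\end{lem}
\begin{IEEEproof}
The file $W^{d_k}$ is independent of $(X_{\mathbf d},J)$. This follows from \eqref{eq:sec2} for $\cC$ or, if $\cC$ is empty, for a user with a different demand. By \eqref{eq:sec1} for $\cC\cup\{k\}$, we have $I(W;Z_k|J)=0$. Therefore
\begin{align*}
I(X_{\mathbf d};Z_k|W,J)&=I(X_{\mathbf d},W;Z_k|J)\\
&\geq I(W^{d_k};Z_k|X_{\mathbf d},J)=1,
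\end{align*}
where the last step uses \eqref{eq:corr}.
\end{IEEEproof}

Below we choose demands and sets of users at random. Every entropy is evaluated for a fixed outcome of these choices, and $\E$ averages over the choices. We write $X=X_{\mathbf d}$.

\subsection{Proof of Theorem \ref{thm:conv}}
We first isolate a part of the caches that serves one file and accounts for only $R/N$ of the broadcast. We then examine the users one at a time and show that a nonnegative potential falls, on average, with each user who requests that file. The potential is modelled on the weighted filtrations of Harder and Narasimhan \cite{HN}, and the user-by-user induction on Nayak's bound for random access codes \cite{Nayak}. No result from those papers is needed.

\subsubsection{Isolating One File}
Users $K-1$ and $K$ request files $1$ and $2$, so the demand is never constant. Every other user $k$ draws an independent label $u_k$, uniform on $(0,N]$, and requests $d_k=\lceil u_k\rceil$. Independently, choose a uniform $(L-1)$-subset $\cB$ of $[K-2]$. Call the other $K'=K-L-1$ users of $[K-2]$ \emph{free}. Define the subspaces
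\begin{align*}
G(v)=W+\sum_{j\in\cB:\,u_j\leq v}Z_j,\qquad0\leq v\leq N.
\end{align*}
Finally, draw an independent $\theta$, uniform on $(0,N]$, and put
\begin{align*}
a=\lceil\theta\rceil,\qquad Q_0=G(a-1),\qquad V=G(\theta).
\end{align*}
We claim that
\begin{align}
\E\,I(X;V|Q_0)&\leq R/N,\label{eq:e1}\\
\E\,H(V|Q_0)&\leq LM/N,\label{eq:e2}\\
\E\sum_{k\text{ free}}\mathbf 1\{d_k=a\}\,I(X;Z_k|V)&\leq\frac{K'R}{NL}.\label{eq:e3}
\end{align}
For \eqref{eq:e1}, note that $V\subseteq G(a)$ and that the $N$ terms $I(X;G(i)|G(i-1))$ sum to at most $R$. For \eqref{eq:e2}, note that on average $(L-1)/N$ members of $\cB$ request file $a$.

For \eqref{eq:e3}, fix a free user $k$. The label $u_k$ affects $X$ only through $d_k$, and does not affect the function $G$. Given $d_k=a$, both $\theta$ and $u_k$ are uniform on $(a-1,a]$. So the term for $k$ has the same expectation as $\frac1NI(X;Z_k|G(u_k))$. Now choose $k$ uniformly among the free users. Given the set $\cB\cup\{k\}$ and all labels, $k$ is uniform in this set of $L$ users. The chain rule, applied to the set in increasing order of labels, gives
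\begin{align}
\label{eq:chain}
\E\,I(X;Z_k|G(u_k))\leq R/L.
\end{align}
This proves \eqref{eq:e3}.

\subsubsection{The Potential}
Put
\begin{align*}
\pi=\min\Big\{1-\frac1N,\frac{\ell'}{K'}\Big\},\quad\lambda=1+N\pi,\quad\tau=\ln\lambda.
\end{align*}
Call a free user \emph{served} if it requests file $a$. Declare each other free user \emph{colluding} independently with probability $\pi/(1-1/N)$, and \emph{neutral} otherwise. Given $\theta$, $\cB$ and the labels in $\cB$, these statuses are independent. A free user is served with probability $1/N$ and colluding with probability $\pi$.

We maintain a subspace $Q$ and a nondecreasing family of subspaces $(U_x)_{x\geq0}$ with $Q_0\subseteq Q\subseteq U_x\subseteq V$. Let $x_0=\ln(LM/R)\geq0$. Initially $Q=Q_0$, $U_x=Q_0$ for $x<x_0$, and $U_x=V$ for $x\geq x_0$. For $U\subseteq V$, write $h(U)=H(X|U)-H(X|V)\geq0$, and define
\begin{align*}
\Psi=\int_0^\infty\big[h(U_x)+e^{-x}H(U_x|Q)\big]\,dx\;\geq0.
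\end{align*}
By \eqref{eq:e1} and \eqref{eq:e2}, the initial value $\Psi_0$ satisfies
\begin{align}
\label{eq:init}
\E\,\Psi_0\leq\frac{x_0R+e^{-x_0}LM}{N}=\frac RN\ln\frac{eLM}{R}.
\end{align}

Examine the free users in increasing order of index. At user $k$, let $Y=(Q+Z_k)\cap V$, which contains $Q$, and update as follows.
\begin{itemize}
\item If $k$ is served, replace each $U_x$ by $U'_x=U_x+(U_{x+\tau}\cap Y)$.
\item If $k$ is colluding, replace each $U_x$ by $U_x+Y$, and replace $Q$ by $Y$.
\item If $k$ is neutral, change nothing.
\end{itemize}
These updates preserve the inclusions, the monotonicity in $x$, and the equality $U_x=V$ for $x\geq x_0$.

\subsubsection{The Change in One Step}
Using the subspaces before the update, put
\begin{align*}
z(x)=H(U_x\cap Y|Q),\qquad c_k=\int_0^\infty e^{-x}z(x)\,dx,
\end{align*}
and $y_k=h(Q)-h(Y)$.

If $k$ is colluding, then $h(U_x)$ does not increase, and $H(U_x+Y|Y)=H(U_x|Q)-z(x)$ by \eqref{eq:mod}. Hence
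\begin{align}
\label{eq:coll}
\Delta\Psi\leq-c_k.
\end{align}

If $k$ is served, then $H(U'_x)-H(U_x)=z(x+\tau)-z(x)$ by \eqref{eq:mod}. The second part of $\Psi$ therefore changes by
\begin{align}
&(\lambda-1)c_k-\lambda\int_0^\tau e^{-x}z(x)\,dx\nonumber\\
&\qquad\leq(\lambda-1)c_k-\int_0^\tau z(x)\,dx.\label{eq:cost}
\end{align}
For the first part, the modular law gives $U'_x=U_{x+\tau}\cap(U_x+Y)$. By Lemma \ref{lem:sub},
\begin{align*}
h(U'_x)\leq h(U_{x+\tau})+h(U_x+Y)-h(U_{x+\tau}+Y).
\end{align*}
All these terms vanish for $x\geq x_0$. Integrating, we see that the first part of $\Psi$ falls by at least $\int_0^\tau[h(U_x)-h(U_x+Y)]\,dx$. A second use of Lemma \ref{lem:sub} gives
\begin{align*}
h(U_x)-h(U_x+Y)&\geq h(U_x\cap Y)-h(Y)\\
&\geq y_k-z(x),
\end{align*}
since $h(Q)-h(U_x\cap Y)=I(X;U_x\cap Y|Q)\leq z(x)$. On combining this with \eqref{eq:cost}, the integrals of $z$ cancel, and
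\begin{align}
\label{eq:serv}
\Delta\Psi\leq(\lambda-1)c_k-\tau y_k.
\end{align}

\subsubsection{Summing over the Users}
The subspaces are built from the placement alone. Thus $c_k$ is determined by $\theta$, $\cB$, the labels in $\cB$ and the statuses of earlier free users, and is independent of the status of $k$. Since $(\lambda-1)/N=\pi$, the terms $c_k$ in \eqref{eq:coll} and \eqref{eq:serv} cancel in expectation. The final potential is nonnegative, so
\begin{align}
\label{eq:sum}
\tau\,\E\sum_{k\text{ served}}y_k\leq\E\,\Psi_0.
\end{align}

It remains to bound $y_k$ from below. Lemma \ref{lem:sub}, applied to $Q+Z_k$ and $V$, gives
\begin{align}
\label{eq:y}
y_k\geq I(X;Z_k|Q)-I(X;Z_k|V).
\end{align}
Let $\cC$ consist of the members of $\cB$ with demands less than $a$ and the colluding users examined before $k$. No member of $\cC$ requests $a$. By the update rule, $W\subseteq Q\subseteq W+Z_{\cC}$, so $Q=W+(Q\cap Z_{\cC})$. Call a free user $k$ \emph{early} if fewer than $\ell'$ colluding users precede it. For such a user, $|\cC|\leq\ell-1$. Lemma \ref{lem:one} with $J=Q\cap Z_{\cC}$ shows that $I(X;Z_k|Q)\geq1$ whenever $k$ is early and served.

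Let $n_e$ be the number of early users, and let $\beta$ be the number of colluding users. Then $\beta$ is binomial with mean $\mu=\pi K'\in[\ell'/2,\ell']$. Whether a user is early is independent of its own status. Hence
\begin{align*}
\pi\,\E\,n_e=\E\min\{\beta,\ell'\}\geq\mu-\tfrac12\E|\beta-\mu|\geq\mu-\tfrac12\sqrt\mu,
\end{align*}
and so $\E\,n_e\geq K'(1-1/\sqrt{\ell'})$. The expected number of early served users is $\E\,n_e/N$. With \eqref{eq:y} and \eqref{eq:e3}, we get
\begin{align*}
\E\sum_{k\text{ served}}y_k\geq\frac{K'}{N}\Big(1-\frac1{\sqrt{\ell'}}-\frac RL\Big).
\end{align*}
Together with \eqref{eq:init} and \eqref{eq:sum}, this yields
\begin{align*}
R\ln\frac{eLM}{R}\geq\Big(1-\frac RL-\frac1{\sqrt{\ell'}}\Big)K'\tau.
\end{align*}
Now $K'\tau$ is the expression \eqref{eq:Lambda} evaluated at $(K',\ell')$. That expression is increasing in $K$ and homogeneous of degree one in $(K,\ell)$. Since $K'/K\geq\ell'/\ell$, we have $K'\tau\geq(\ell'/\ell)\Lambda$. This proves \eqref{eq:conv} when the factor in parentheses is nonnegative. Otherwise \eqref{eq:conv} holds because its left side is positive. \hfill$\blacksquare$

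\begin{rem}
Linearity was used only through \eqref{eq:mod} and the modular law. Both hold for quotients of a finite group by normal subgroups. Theorem \ref{thm:conv} therefore also holds when the library and the caches are homomorphic images of a uniform group element. This includes combinations of linear placements over different fields.
\end{rem}

\subsection{Proof of Theorem \ref{thm:gen}}
\emph{Part (a):} Let a coalition $\cC$ of $s=\min\{N,\ell\}$ users request distinct files. By \eqref{eq:corr} and \eqref{eq:sec1}, $R\geq I(W;X|Z_{\cC})\geq s$.

\emph{Part (b):} Put $L=\lceil2R\rceil\leq3R$ and $n=\lfloor\ell/L\rfloor$. We show that $M\geq n(N-1)/2$. This suffices, because then $\ell<L(n+1)\leq3R(1+4M/N)$.

Assume $n\geq1$. Choose uniformly a user $k$ and disjoint sets $\cB_1,\ldots,\cB_n$ of $L-1$ other users each. Fix $i\in[n]$. Give the users in $\cB_i\cup\{k\}$ independent labels $u_j$, uniform on $(0,N-1]$, and demands $\lceil u_j\rceil$. All other users request file $N$. The demand is nonconstant since $L<K$. Let $G(v)$ now be the tuple consisting of $W$, the caches of $\cB_1\cup\cdots\cup\cB_{i-1}$, and the caches of the users in $\cB_i$ with labels at most $v$. At most $\ell-1$ caches appear in it. By Lemma \ref{lem:one} and the chain rule,
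\begin{align*}
1&\leq I(X;Z_k|G(d_k-1))\\
&\leq I(G(d_k);Z_k|G(d_k-1))+I(X;Z_k|G(u_k)).
\end{align*}
As in \eqref{eq:chain}, the last term has mean at most $R/L\leq\frac12$. The demand $d_k$ is uniform on $[N-1]$ and does not affect the function $G$. Averaging over it gives
\begin{align*}
\E\,I(Z_{\cB_i};Z_k|W,Z_{\cB_1\cup\cdots\cup\cB_{i-1}})\geq\frac{N-1}{2}.
\end{align*}
The left sides sum over $i$ to at most $M$, as required.

\emph{Part (c):} This is the scale found in \cite{FLKprivacy}, where joint cache entropies are also compared under different demands. We give a proof because demand privacy is not assumed here. Put $\epsilon=M-1$.

Suppose $\epsilon>\frac12$, so that $M<3\epsilon$. Let $s=\lfloor\min\{K,N/(4M)\}\rfloor$. If $s\geq1$, then $s$ caches and $\lfloor N/s\rfloor$ suitable broadcasts determine $s\lfloor N/s\rfloor$ files. This is the cut-set argument of \cite{MN}, and it gives $R\geq s-sM/\lfloor N/s\rfloor\geq s/2$. Together with $R\geq1$, we obtain
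\begin{align*}
R\geq\tfrac14\min\{K,N/(4M)\}\geq\tfrac1{48}\min\{K,N/\epsilon\}.
\end{align*}

Suppose $\epsilon\leq\frac12$. If $\mathbf d$ is nonconstant and $d_k=1$, then $W^1$ is independent of $X$ and is determined by $(X,Z_k)$. Hence
\begin{align}
\label{eq:eps}
H(Z_k|X,W^1)=H(Z_k|X)-1\leq\epsilon.
\end{align}
Put $r=\min\{N,K\}-1$ and $n=\lfloor\min\{(K-1)/r,1/(2\epsilon)\}\rfloor\geq1$. Split the users $1,\ldots,nr$ into $n$ batches of size $r$. Let $Z^{(i)}$ denote the caches of batch $i$, and $Z^{(<i)}$ those of the earlier batches.

Let batch $i$ request files $2,\ldots,r+1$, while all other users request file $1$. By secrecy and decoding at user $K$, these $r$ files are independent of $(X,W^1)$. Using \eqref{eq:eps} for the earlier batches,
\begin{align*}
H(Z^{(i)}|Z^{(<i)})&\geq H(W^2,\ldots,W^{r+1}|Z^{(<i)},X,W^1)\\
&\geq r-(i-1)r\epsilon.
\end{align*}
Thus $H(Z_{[nr]})\geq nr(1-(n-1)\epsilon/2)$. On the other hand, \eqref{eq:eps} for the demand $(1,\ldots,1,2)$ gives $H(Z_{[nr]})\leq R+1+nr\epsilon$. Therefore
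\begin{align*}
2R\geq R+1\geq nr(1-n\epsilon)\geq nr/2.
\end{align*}
Finally, $nr\geq\frac12\min\{K-1,\frac{N-1}{2\epsilon}\}\geq\frac18\min\{K,N/\epsilon\}$, which completes the proof. \hfill$\blacksquare$

\section{Performance Comparison}
\label{sec7}
\begin{table}[t]
\centering
\caption{Bounds on the rate for $N\ll\ell$ and $M\geq2$}
\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Bounds in \cite{MaShao}} & $\Rlin(M)$,\\
\cline{2-3}
Memory range & Lower & Upper & Theorem \ref{thm:sharp}\\
\hline\hline
$\ln M\ll\Lambda/\ell$ & $\lfloor N/2\rfloor$ & $\geq\ell$ & $\sim\ell$\\
\hline
$\Lambda/\ell\ll\ln M\ll\Lambda/N$ & $\lfloor N/2\rfloor$ & $\geq\ell$ & $\sim\Lambda/\ln M$\\
\hline
$\Lambda/N\ll\ln M$ & $\lfloor N/2\rfloor$ & $\geq\ell$ & $\sim N$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab1} compares Theorem \ref{thm:sharp} with the bounds in \cite{MaShao}. In the middle range, the optimal rate under linear placement differs from both earlier bounds by an unbounded factor. Two cases show how $\Lambda$ behaves.

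If any coalition may form, so that $\ell=K-1$, and $N\ll K$, then $\Lambda=K\ln N$. The optimal rate in the middle range is asymptotic to $K/\log_NM$. Thus, under linear placement, a multicast gain $g=K/R$ with $1\ll g\ll K/N$ requires memory $N^{(1+o(1))g}$, and this memory suffices.

If instead $N\ll\ell$ and $N\ell\ll K$, then $\Lambda\sim N\ell$. The optimal rate in the middle range is asymptotic to $N\ell/\ln M$, whatever the number of users. In particular, no linear placement with $M=e^{o(N)}$ brings the rate a constant fraction below $\ell$, even though such a cache can be far larger than the library. This applies to every placement built from a PDA and linear secret sharing.

\section{Conclusion}
\label{sec8}
Under linear placement, we determined the rate of secretive coded caching with collusion within a constant factor for all parameters. For small libraries and $M\geq2$, we determined it to first order outside two transition ranges. The constant-factor result covers all schemes when $M=O(N)$ or $\ell=O(N)$. It remains open whether nonlinear placement can improve on the rate $\Lambda/\ln M$, and what the exact constants are in the transition ranges.

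\end{document}
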